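# Exact Minimax Integrated Risk for Clustered Regression with Singular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the asymptotic minimax integrated squared error in nonparametric regression when the covariates of a cluster need not have a joint density. The regression function lies in a Sobolev ball of integer order $s>d/2$ on the $d$-dimensional cube, and the cluster size is fixed. The pooled covariate density and the eigenvalues of the known covariance matrices are bounded above and below. For every joint law of the covariates, a smoother that does not use this law is asymptotically minimax among linear estimators, and among all estimators if the errors are normal. We obtain the exact constant under a regularity condition that covers joint densities, ties, fixed visit schedules and smooth deterministic relations. It solves an operator-valued water-filling problem on the orbits of the design. Without the condition, a constant need not exist. We also characterize the joint laws for which the risk is Pinsker's bound evaluated at Wang's variance function.

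*Key words and phrases:* Clustered data, generalized least squares, linear minimax risk, Pinsker constant, singular design, water-filling, within-cluster correlation.

## 1. Introduction

How much within-cluster correlation can contribute to the estimation of a curve has been debated since Lin and Carroll (2000) found that their kernel estimating equations do best by ignoring it. Wang (2003) obtained a smaller variance by using the other residuals of a cluster as control variables. Lin, Wang, Welsh and Carroll (2004) connected her estimator with smoothing splines.

Building on Chen and Jin (2005), Chen, Fan and Jin (2008) replaced the comparison of variances by a comparison of minimax risks. They considered estimation at a point, over a class restricted only through the Taylor remainder at that point. Under this criterion correlation helps only when covariates are tied. In their Remark 5 they introduced the linear minimax risk for integrated loss over a Sobolev ball, and asked whether Wang's method brings a gain there.

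For independent observations the exact integrated risk is known through the work of Pinsker (1980), Speckman (1985), Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich and Pinsker (1996). For repeated measurements, Cai and Yuan (2011) and Patilea and Saidi (2026), among others, give optimal rates. Pathak, Wainwright and Xiao (2024) characterize the risk of general random linear experiments over ellipsoids up to a constant factor. The question of Chen, Fan and Jin (2008) concerns that factor.

The main obstacle is that longitudinal designs are often singular. Suppose that subjects enter at a random age and are then seen once a year. An oscillation of the curve near age $x$ is partly confounded with an oscillation near $x+1$, however high its frequency. If the second covariate is a nonlinear function of the first, the confounded oscillations also have different frequencies. The information operator and the smoothness operator then fail to commute even asymptotically, and the usual reduction to a sequence model is unavailable.

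We prove the following under the boundedness conditions of Section 2, with known covariance matrices.

1. For every joint law of the covariates, one linear smoother attains the linear minimax risk asymptotically. With normal errors, nonlinear estimators do no better (Proposition 1).
2. Under a regularity condition on the design, the exact constant is given by an operator version of Pinsker's water-filling (Proposition 2). Scalar Pinsker weights solve this problem exactly when the informative deterministic relations between covariates have orthogonal derivatives (Corollary 1).
3. Pinsker's bound at Wang's variance function is a lower bound for every joint law. We give a necessary and sufficient condition for it to be attained (Proposition 3). The condition holds for joint densities and fails for fixed schedules with correlated errors.
4. There are designs for which the normalized risk has no limit (Proposition 4).

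The duality between linear minimax and Bayes estimation that we use is classical (Pilz (1986)), as is the use of concentrated normal priors (Pinsker (1980)). Operators indexed by orbits come from Feldman and Moore (1977) and from the theory of operators with shifts (Antonevich and Lebedev (1994)). Our notion of local convergence follows Kuwae and Shioya (2003).

Section 2 gives the model and the smoother. Section 3 contains the main results, Section 4 treats particular designs, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Regression Model and a Linear Smoother

Let $\mathcal X=[0,1]^d$ and
$$Y_{ij}=m(X_{ij})+\epsilon_{ij},\qquad j=1,\dots,J,\quad i=1,\dots,n. \tag{2.1}$$
Write $\mathbf x_i\in\mathcal X^J$, $\mathbf y_i$ and $\boldsymbol\epsilon_i$ for the covariates, responses and errors of cluster $i$. The pairs $(\mathbf x_i,\boldsymbol\epsilon_i)$ are independent and identically distributed, with $E(\boldsymbol\epsilon_i|\mathbf x_i)=0$. The matrix $\Sigma_i=\mathrm{Var}(\boldsymbol\epsilon_i|\mathbf x_i)$ is a known measurable function of $\mathbf x_i$. Two conditions are assumed throughout, for some $c_0>0$.

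**(C1)** Each $X_{1j}$ has a density $f_j$, and $c_0\le\sum_jf_j\le1/c_0$ on $\mathcal X$.

**(C2)** The eigenvalues of $\Sigma_1$ lie in $[c_0,1/c_0]$.

The dependence among $X_{11},\dots,X_{1J}$ is unrestricted.

Let $w$ be positive and continuous on $\mathcal X$, and let $H=L^2(\mathcal X,w\,dx)$, with norm $\|\cdot\|$. Fix an integer $s>d/2$ and $L>0$, and put
$$\Omega(m)=\int_{\mathcal X}\sum_{|\alpha|=s}\frac{s!}{\alpha!}(\partial^\alpha m)^2\,w\,dx,\qquad \mathcal C=\{m\in H^s(\mathcal X):\Omega(m)\le L\}.$$
No boundary conditions are imposed. The linear minimax risk is
$$R_{\mathcal L}(n)=\inf_{\hat m\text{ linear}}\ \sup_{m\in\mathcal C}E\big(\|\hat m-m\|^2\,\big|\,\mathbf x_1,\dots,\mathbf x_n\big), \tag{2.2}$$
where linear means linear in the responses. Let $R(n)$ be the same infimum over all estimators. For $d=1$ and $s=2$, (2.2) is the risk in Remark 5 of Chen, Fan and Jin (2008).

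The form $\Omega(\cdot)$ defines a nonnegative self-adjoint operator $\Omega$ on $H$ with discrete spectrum. Let $E_t$ be the span of its eigenfunctions with eigenvalues at most $t$, and let $P_t$ be the projection on $E_t$. With $t_n=n^{2s/(2s+d)}\log n$, define
$$\tilde m=\arg\min_{f\in E_{t_n}}\sum_{i=1}^n\{\mathbf y_i-f(\mathbf x_i)\}^T\Sigma_i^{-1}\{\mathbf y_i-f(\mathbf x_i)\},$$
where $f$ is applied to each covariate. Let $S_n$ be the conditional covariance operator of $\tilde m$. Our smoother is $\hat m=\hat K\tilde m$, where $\hat K$ acts on $E_{t_n}$ and solves the semidefinite program
$$\min_{K,\ \lambda\ge0}\ \{\lambda L+\mathrm{tr}(KS_nK^*)\}\quad\text{subject to}\quad(I-K)^*(I-K)\preceq\lambda\Omega. \tag{2.3}$$
If $\tilde m$ is not unique, which has probability tending to zero, put $\hat m=0$. The smoother uses the observed covariates but not their law.

## 3. Asymptotic Risk and Optimality

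Let $\sigma^{jk}$ be the entries of $\Sigma_1^{-1}$. The *information measure* is the symmetric signed measure on $\mathcal X^2$ given by
$$\nu(F)=\sum_{j,k}E\big[\sigma^{jk}\,1\{(X_{1j},X_{1k})\in F\}\big].$$
It defines an operator $A$ on $H$ by $\langle Af,g\rangle=\int f(x)g(y)\,d\nu=E\{f(\mathbf x_1)^T\Sigma_1^{-1}g(\mathbf x_1)\}$. By (C1) and (C2), $A$ is bounded and has a bounded inverse. Let $\mathcal P$ be the set of nonnegative operators on $H$ with range in some $E_t$, and define
$$B(\Lambda;A)=\mathrm{tr}\{\Lambda(I+A\Lambda)^{-1}\},\qquad \rho_n=\sup\{B(\Lambda;nA):\Lambda\in\mathcal P,\ \mathrm{tr}(\Omega\Lambda)\le L\}. \tag{3.1}$$

**Proposition 1.** *Under* (C1) *and* (C2), *both $R_{\mathcal L}(n)$ and the maximum conditional risk of $\hat m$ over $\mathcal C$ equal $\rho_n+o_P(n^{-2s/(2s+d)})$. If the errors are conditionally normal, so does $R(n)$.*

Every statement below about $R_{\mathcal L}(n)$ therefore also holds for $R(n)$ when the errors are normal. To evaluate $\rho_n$, put $\kappa=(2\pi)^{-d}\int(1-|\xi|^s)_+^2\,d\xi$ and
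$$\pi_n(V)=\min_{h>0}\Big(Lh^{2s}+\frac{\kappa V}{nh^d}\Big)=\Big(1+\frac{2s}{d}\Big)L^{d/(2s+d)}\Big(\frac{d\kappa V}{2sn}\Big)^{2s/(2s+d)}.$$
This is Pinsker's bound at integrated variance $V$. For $d=1$ and $s=2$ it equals $(5L)^{1/5}\{2V/(3\pi n)\}^{4/5}$.

Call a signed measure $\lambda$ on $\mathcal X^2$ *dispersed* if
$$\Delta_h(\lambda)=h^{-d}\,(|\lambda|\otimes|\lambda|)\{(p,p'):|p-p'|\le h\}\to0\qquad\text{as }h\to0. \tag{3.2}$$
For the law of a pair of covariates, this says that two independent pairs agree to within $h$ with probability $o(h^d)$. A *link* is a $C^1$ diffeomorphism between open subsets of $(0,1)^d$.

**(C3)** There is a symmetric Borel set $\Gamma$, containing the diagonal of $(0,1)^d$ and covered by the graphs of countably many links, such that the restriction of $\nu$ to the complement of $\Gamma$ is dispersed.

**Remark 1.** Suppose that the law of each pair $(X_{1j},X_{1k})$ is the sum of two parts. The first is carried by countably many $d$-dimensional $C^1$ submanifolds, and the second vanishes on sets of finite $d$-dimensional Hausdorff measure. Then (C3) holds. By Sard's theorem and (C1), the first part gives no mass to points where either coordinate projection is singular, so it is carried by graphs of links. For the second part $\lambda$, the ratio $h^{-d}\lambda\{p':|p'-p|\le h\}$ is bounded, by (C1). The set where its upper limit exceeds a positive number has finite Hausdorff measure (Mattila (1995, Theorem 6.9)). Dominated convergence gives (3.2).

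**Orbits.** Under (C3), write the restriction of $\nu$ to $\Gamma$ as $dx\sum_yb(x,y)\delta_y$. Join $x$ to $y$ when $b(x,y)\ne0$, and call the connected component $[x]$ the *orbit* of $x$. It is finite or countable. For $y\in[x]$, let $D(x,y)$ be the derivative at $x$ of a composition of the links and their inverses that carries $x$ to $y$. Define
$$\mathbf A(x,y)=\frac{b(x,y)}{\{w(x)w(y)\,|\det D(x,y)|\}^{1/2}}. \tag{3.3}$$
The Appendix shows that, outside a null set, $D(x,y)$ does not depend on the composition chosen. It also shows that $\mathbf A$ is a symmetric operator on $\ell^2([x])$, with spectrum in a fixed compact subset of $(0,\infty)$.

A link moves frequencies as well as points. We therefore declare $(x,\xi)$ and $(y,D(x,y)^{-T}\xi)$ equivalent in $\mathcal X\times\mathbb R^d$ whenever $y\in[x]$. The class of $(x,\xi)$ is a copy of $[x]$.

A *field* is a real Borel function $\mathbf F(z,z')$ of equivalent pairs whose matrices on the classes have uniformly bounded operator norms. It is *band-limited* if it vanishes unless both frequencies lie in some fixed ball. In that case put
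$$\tau(\mathbf F)=(2\pi)^{-d}\iint\mathbf F\{(x,\xi),(x,\xi)\}\,d\xi\,dx.$$
We regard $\mathbf A$ as a field, and write $\boldsymbol\Omega$ for the diagonal matrix with entry $|\xi|^{2s}$ at $(x,\xi)$.

**Proposition 2.** *Under* (C1)–(C3), *$R_{\mathcal L}(n)=\pi_n(V)\{1+o_P(1)\}$, where*
$$V=\frac1\kappa\,\sup_{\boldsymbol\Lambda}\ \tau\big\{\boldsymbol\Lambda(I+\mathbf A\boldsymbol\Lambda)^{-1}-\boldsymbol\Omega\boldsymbol\Lambda\big\}\in(0,\infty) \tag{3.4}$$
*and the supremum is over nonnegative definite band-limited fields.*

When orbits are single points, (3.4) reduces to the scalar water-filling identity
$$\sup_{\lambda\ge0}\{\lambda/(1+\alpha\lambda)-u\lambda\}=(1-\sqrt u)_+^2/\alpha, \tag{3.5}$$
whose maximizer for $u>0$ is $(u^{-1/2}-1)_+/\alpha$. In general it couples all the points of an orbit, each at its own frequency.

To compare $V$ with earlier benchmarks, merge tied covariates. Let $\tilde X_1,\dots,\tilde X_q$ be the distinct values in $\mathbf x_1$. Let $N$ be the $J\times q$ matrix with entries $1(X_{1j}=\tilde X_k)$, and put $\tilde\Sigma=(N^T\Sigma_1^{-1}N)^{-1}$. Define
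$$a(x)\,dx=E\sum_k(\tilde\Sigma^{-1})_{kk}1(\tilde X_k\in dx),\qquad a_0(x)\,dx=E\sum_k(\tilde\Sigma_{kk})^{-1}1(\tilde X_k\in dx),$$
and
$$V_W=\int w/a\,dx,\qquad V_0=\int w/a_0\,dx.$$
Both densities are bounded above and below, and $a\ge a_0$. The function $a$ is the density of $\nu$ on the diagonal. Without ties, $1/a$ is the variance function of Wang (2003). The function $a_0$ is the quantity $\sum_kf_k\xi_{k0}$ that governs the pointwise risk in Chen, Fan and Jin (2008).

Let $\nu^\circ$ be the part of $\nu$ off the diagonal. The next result does not require (C3).

**Proposition 3.** *Assume* (C1) *and* (C2).

(i) $\pi_n(V_W)\{1+o_P(1)\}\le R_{\mathcal L}(n)\le\pi_n(V_0)\{1+o_P(1)\}$.

(ii) *$R_{\mathcal L}(n)/\pi_n(V_W)\to1$ in probability if and only if $\nu^\circ$ is dispersed.*

A natural candidate for $V$ is obtained by inverting the information on each orbit and then applying the scalar Pinsker weights $(1-|\xi|^s)_+$. This gives
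$$V_G=\int_{\mathcal X}\mathbf A^{-1}(x,x)\,dx.$$

**Corollary 1.** *Under* (C1)–(C3), *$V_W\le V\le V_G$. Moreover:*

(i) *$V=V_W$ if and only if almost every orbit is a single point;*

(ii) *$V=V_G$ if and only if $D(x,y)$ is orthogonal for almost every $x$ and all $y\in[x]$.*

## 4. Some Particular Designs

We begin with designs whose only singularities are ties.

**Corollary 2.** *Assume* (C1) *and* (C2), *and suppose that the law of each pair $(X_{1j},X_{1k})$ is absolutely continuous off the diagonal. Then $R_{\mathcal L}(n)=\pi_n(V_W)\{1+o_P(1)\}$. Also $V_W<V_0$, unless $\tilde\Sigma$ is almost surely diagonal.*

For these designs the whole of Wang's variance reduction becomes a minimax gain under integrated loss. Fixed schedules behave differently.

**Corollary 3.** *Assume* (C1) *and* (C2). *Let $X_{1j}=X_0+\delta_j$, where the offsets $\delta_j\in\mathbb R^d$ are fixed and distinct and $X_0$ has density $p$. Regard $\sigma^{jk}$ as a function of $X_0$, and put*
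$$\mathbf M(x,y)=\sum_{j,k}p(x-\delta_j)\,\sigma^{jk}(x-\delta_j)\,1(y-x=\delta_k-\delta_j).$$
*Then $R_{\mathcal L}(n)=\pi_n(V)\{1+o_P(1)\}$ with $V=\int w(x)\mathbf M^{-1}(x,x)\,dx$, the inverse being taken on the orbit of $x$. Also $V>V_W$, unless $\Sigma_1$ is almost surely diagonal.*

For equally spaced visits, $\mathbf M$ is a finite band matrix on each orbit. Incommensurable offsets, which can produce infinite orbits, are also covered.

All of the possible behaviours appear with two observations per cluster.

**Proposition 4.** *Let $d=1$, $J=2$ and $w=1$. Let $X_{11}$ and $X_{12}$ be uniform on $[0,1/2]$ and $[1/2,1]$, respectively. Let the errors have unit conditional variances and constant conditional correlation $r$, with $0<|r|<1$. Then $V_W=(1-r^2)/2$ and $V_0=1/2$, and the following hold.*

(i) *If the covariates have a joint density, then $V=V_W$.*

(ii) *If $X_{12}=T(X_{11})$, where $T$ is a one-to-one piecewise translation, then $V=V_0$.*

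(iii) *If $X_{12}=1/2+(kX_{11}\bmod 1/2)$ for an integer $k\ge2$, then*
$$V_W<V<V_G=(2-r^2+r^2/k)/4,$$
*and $V\to V_W$ as $k\to\infty$.*

(iv) *For a dense $G_\delta$ set of joint laws with these marginals, in the weak topology,*
$$\liminf_n\rho_n/\pi_n(V_W)=1\qquad\text{and}\qquad\limsup_n\rho_n/\pi_n(V_0)=1.$$

**Remark 2.** All these designs have $a_0=2$, so the pointwise benchmark does not distinguish among them. As $|r|\to1$, part (ii) shows that Wang's variance can understate the minimax risk by an arbitrarily large factor. Part (iii) shows that $V_G$ can overstate it by an arbitrarily large factor. Part (iv) shows that (C3) cannot simply be dropped from Proposition 2.

## 5. Concluding Remarks

Under integrated loss, the value of within-cluster correlation depends on the fine structure of the joint design. A companion observation is a fully effective control variable when its location is dispersed in the sense of (3.2). When a link determines its location, the unknown curve at the two locations must be estimated jointly, and (3.4) gives the resulting risk.

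We have determined the benchmark and a smoother that attains it, but have not analysed Wang's iteration itself. The covariance function, $s$ and $L$ are taken as known. Growing clusters and nearly singular covariance matrices are outside the scope of the proofs.

## Appendix: Proofs

Constants $c,C>0$ depend only on $s,d,J,L,w$ and $c_0$, and on any quantity shown as a subscript. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

### A.1. Preliminaries

For $0<h\le1$, put $\|f\|_h^2=\|f\|^2+h^{2s}\Omega(f)$. Partition $\mathcal X$ into congruent cubes $Q$ with side between $h/2$ and $h$. Since $s-d/2\ge1/2$, the rescaled Sobolev embedding gives
$$\sum_Q\sup_Qf^2\le Ch^{-d}\|f\|_h^2,\qquad|f(x)-f(y)|\le Ch^{-d/2}\Big(\frac{|x-y|}h\Big)^{1/4}\|f\|_h\quad(|x-y|\le h). \tag{A.1}$$
The first bound controls the reproducing kernel of $E_t$, and hence $\dim E_t\le C(1+t)^{d/(2s)}$. By the Cauchy–Schwarz inequality, a signed measure whose total variation has bounded marginal densities defines a bounded operator on $H$.

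Let $A$ be any positive invertible operator, let $S=A^{-1}$, and let $\Lambda\succeq0$. Then
$$U(\Lambda;A):=\Lambda(I+A\Lambda)^{-1}=S-S(\Lambda+S)^{-1}S=\Lambda^{1/2}(I+\Lambda^{1/2}A\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$
Completing the square gives
$$U(\Lambda;A)\preceq KSK^*+(I-K)\Lambda(I-K)^*, \tag{A.2}$$
with equality at $K_\Lambda=\Lambda(\Lambda+S)^{-1}$. We use three consequences.

**(B1)** $U$ increases with $\Lambda$, decreases with $A$, and depends only on the compression of $A$ to the range of $\Lambda$. For $\gamma>0$, $B(\Lambda;\gamma A)$ lies between $B(\Lambda;A)$ and $B(\Lambda;A)/\gamma$. The function $B(\cdot;A)$ is concave, with supergradient $(I-K_\Lambda)^*(I-K_\Lambda)$.

**(B2)** $K_\Lambda SK_\Lambda^*\preceq S$, and every $K$ with this property satisfies $\|K\|^2\le\|S\|\|A\|$. By (A.2), $G\mapsto B(GG^*;A)^{1/2}$ is therefore Lipschitz for $\|\cdot\|_2$, with constant $1+(\|S\|\|A\|)^{1/2}$.

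**(B3)** If $0\preceq\Lambda'\preceq\Lambda$ and $\Lambda-\Lambda'$ has rank at most $k$, then $B(\Lambda;A)-B(\Lambda';A)\le k\|S\|$. Indeed, the difference of the two operators $U$ has rank at most $k$ and lies between $0$ and $S$.

Put $h_0=n^{-1/(2s+d)}$. Taking $K=P_t$ in (A.2) gives $\rho_n\le Cn^{-1}\dim E_t+L/t$, so $\rho_n=O(h_0^{2s})$. Let $\rho_{n,t}$ be the supremum in (3.1) over operators with range in $E_t$. Applying (B2) to $\Lambda^{1/2}$ and $P_t\Lambda^{1/2}$ gives
$$\rho_{n,t}^{1/2}\le\rho_n^{1/2}\le\rho_{n,t}^{1/2}+Ct^{-1/2}. \tag{A.3}$$

### A.2. Proof of Proposition 1

*Step 1. Linear estimation in finite dimension.* Let $y$ have mean $\theta$ and positive definite covariance $S$, with $\theta\in\Theta=\{\theta:\langle\Omega\theta,\theta\rangle\le L\}$. The maximum squared bias of $Ky$ is $L$ times the least $\lambda$ for which $(I-K)^*(I-K)\preceq\lambda\Omega$. This also equals the supremum of $\mathrm{tr}\{(I-K)\Lambda(I-K)^*\}$ over $\Lambda\succeq0$ with $\mathrm{tr}(\Omega\Lambda)\le L$.

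The trace of the right side of (A.2) is convex in $K$ and affine in $\Lambda$. Apply the minimax theorem of Sion (1958), with $K$ in the compact convex set $\{KSK^*\preceq S\}$, which contains every $K_\Lambda$. Together with (A.2), it shows that the linear minimax risk is
$$\varrho=\sup\{B(\Lambda;S^{-1}):\Lambda\succeq0,\ \mathrm{tr}(\Omega\Lambda)\le L\},$$
and that it is attained in this set. The minimizer is unique, by strict convexity.

*Step 2. All estimators.* If $y$ is normal, we claim that for every integer $k\ge1$,
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2\ge(1-7k^{-1/4})\varrho-k\|S\|. \tag{A.4}$$
We may assume that $\eta=k^{-1/4}\le1/7$. Take a feasible $\Lambda$. Let $\Pi$ project on the $k$ leading eigenvectors of $\Lambda^{1/2}\Omega\Lambda^{1/2}$, or on all of them if there are fewer. Give $\theta$ the centred normal prior with covariance $(1-\eta)\Lambda^{1/2}(I-\Pi)\Lambda^{1/2}$. By concavity and (B3), the Bayes risk $\beta$ is at least $(1-\eta)\{B(\Lambda;S^{-1})-k\|S\|\}$.

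Under this prior, $\langle\Omega\theta,\theta\rangle$ has mean at most $(1-\eta)L$ and variance at most $2L^2/k$. Hence $P(\theta\notin\Theta)\le2\eta^2$.

The residual $e=\theta-E(\theta|y)$ is normal and independent of $y$, with $E\|e\|^2=\beta$ and $E\|e\|^4\le3\beta^2$. Let $p_y=P(\theta\notin\Theta|y)$. If $p_y\le1/2$, every estimator satisfies
$$E(\|\hat\theta-\theta\|^21_\Theta|y)\ge E(\|e\|^21_\Theta|y)-\frac{\|E(e1_{\Theta^c}|y)\|^2}{1-p_y}\ge\beta(1-\sqrt{3p_y}-2p_y)\ge\beta(1-4\sqrt{p_y}).$$
The final bound is trivial if $p_y>1/2$. Taking expectations bounds the minimax risk below by $\beta(1-6\eta)$, which proves (A.4).

*Step 3. The regression experiment.* Let $A_n(f)=n^{-1}\sum_if(\mathbf x_i)^T\Sigma_i^{-1}f(\mathbf x_i)$. On the Hilbert space with norm $\|\cdot\|_{h_0}$, the form contributed by one cluster has Hilbert–Schmidt norm at most $Ch_0^{-d}$, by (A.1). Independence then gives
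$$|A_n(f)-\langle Af,f\rangle|\le\varepsilon_n\|f\|_{h_0}^2\ \text{ for all }f,\qquad E\varepsilon_n^2\le Ch_0^{-2d}/n=Ch_0^{2s-d}.$$
Write $t=t_n$. On $E_t$ we have $\|f\|_{h_0}^2\le(1+\log n)\|f\|^2$. The two forms therefore agree on $E_t$ up to a uniform factor $1+o_P(1)$. The inverse of $S_n$ is the form $nA_n$ on $E_t$. By (B1) and (A.3), the value $\varrho$ for $S=S_n$ is $\rho_n+o_P(h_0^{2s})$. With probability tending to one, $\|S_n\|\le C/n$ and, by Step 1, $\|\hat K\|\le C$.

The conditional mean of $\tilde m$ is $P_tm+g$, where $g$ is the $A_n$-projection of $m-P_tm$ on $E_t$. Uniformly over $\mathcal C$, we have $\|m-P_tm\|^2\le L/t$ and, with probability tending to one,
$$\|g\|^2\le CA_n(m-P_tm)\le C(t^{-1}+\varepsilon_nh_0^{2s}).$$
Since $P_tm\in\mathcal C$, the triangle inequality bounds the maximum risk of $\hat m$ by $\varrho+o_P(h_0^{2s})$.

For the lower bound, suppose first that the errors are normal, and restrict $m$ to $E_t$. Then $\tilde m$ is sufficient, and estimators may be projected on $E_t$. Inequality (A.4) with $k=\lceil h_0^{-d/2}\rceil$ gives $R(n)\ge\rho_n-o_P(h_0^{2s})$. The risk of a linear estimator depends only on the first two conditional moments. The same bound therefore holds for $R_{\mathcal L}(n)$ without normality. ∎

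### A.3. A penalized form of the risk

Define
$$\Psi_h=h^d\sup_{\Lambda\in\mathcal P}\{B(\Lambda;A)-h^{2s}\mathrm{tr}(\Omega\Lambda)\}.$$
As a function of $L$, the value $\rho_n$ is finite, concave, nondecreasing and unbounded. It thus has a positive supergradient, which we write as $h^{2s}$. Since $B(\Lambda/n;nA)=B(\Lambda;A)/n$, it follows that
$$\rho_n=\min_{h>0}\{Lh^{2s}+\Psi_h/(nh^d)\}. \tag{A.5}$$
Every sequence of minimizers tends to zero, because $\Psi_h\ge0$ and $\rho_n\to0$.

For $M\ge1$, abbreviate $P_{Mh^{-2s}}$ to $P^h$. Let $\Psi_h^M$ be defined like $\Psi_h$, with the restriction $0\preceq\Lambda\preceq MP^h$.

**Lemma 1.** *For $h\le1$, $\ 0\le\Psi_h-\Psi_h^M\le C(h^d+M^{-d/(4s)})$.*

*Proof.* It suffices to consider $\Lambda$ for which the objective is nonnegative. Taking $K=P_{2h^{-2s}}$ in (A.2) gives $B(\Lambda;A)\le Ch^{-d}+\frac12h^{2s}\mathrm{tr}(\Omega\Lambda)$. Hence
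$$h^{2s}\mathrm{tr}(\Omega\Lambda)\le B(\Lambda;A)\le Ch^{-d}.$$
Replace $\Lambda$ by $P^h\Lambda P^h$. The penalty does not increase, and by (B2) the term $B$ falls by at most $Ch^{-d}M^{-1/2}$.

Suppose that the new operator has $k$ eigenvalues above $M$. With $\delta=M^{-1/2}$, the bound on the penalty gives
$$M\delta\,(k-\dim E_{\delta h^{-2s}})\le Ch^{-d}.$$
Thus $h^dk\le C(h^d+M^{-d/(4s)})$. Lower these eigenvalues to $M$ and apply (B3). ∎

### A.4. Local limits and traces

In this subsection $\Gamma$ is any symmetric Borel set that contains the diagonal and is covered by countably many graphs of links. Let $A_1$ and $A_2$ be the operators of the restrictions $\nu_1$ and $\nu_2$ of $\nu$ to $\Gamma$ and to its complement.

Split $\Gamma$ into disjoint Borel pieces of the graphs of links $T_l$. Then
$$A_1f=w^{-1}\sum_lb_l\cdot(f\circ T_l),\qquad\sum_l|b_l|\le C,$$
where $b_l$ vanishes off the projection of the $l$th piece. Let $r_l$ be the second marginal density of $|\nu|$ on that piece, taken to be zero off the range of $T_l$. Put $\bar r_k=\sum_{l>k}r_l$.

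The compositions of the maps $T_l^{\pm1}$ are countably many links, and they preserve null sets. Two of them have the same derivative at every density point of the set where they agree. We may therefore discard a Borel null set, invariant under all these maps, so that the following hold at the remaining points.

- $D$ is well defined, and $D(x,y)=D(z,y)D(x,z)$.
- $b(x,y)=b(y,x)|\det D(x,y)|$. This expresses the symmetry of $\nu_1$ and makes $\mathbf A$ symmetric.
- Each point is a Lebesgue point of every $b_l$, $r_l$ and $\bar r_k$, and $\bar r_k\to0$ there.

The maps $(x,\xi)\mapsto(Tx,DT(x)^{-T}\xi)$ preserve Lebesgue measure. Changing variables on each piece gives $\tau(\mathbf F\mathbf G)=\tau(\mathbf G\mathbf F)$ whenever one of the two fields is band-limited. Let $\mathbf P$ be the diagonal field $1(|\xi|^{2s}\le M)$.

Fix $x$ and a sequence $h\to0$. Put $\mathcal H_x=\ell^2([x])\otimes L^2(\mathbb R^d)$, with complex scalars where needed. A field acts on $\mathcal H_x$ through the Fourier transform in the second factor: at frequency $\xi$ it acts by its matrix on the class of $(x,\xi)$.

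Let $\mathcal D$ be the span of the vectors $e_y\otimes\phi$ with $y\in[x]$ and $\phi\in C_c^\infty$. Define a linear map $Z_h:\mathcal D\to H$ by
$$Z_h(e_y\otimes\phi)(u)=\{w(y)h^d|\det D(x,y)|\}^{-1/2}\,\phi\{D(x,y)^{-1}(u-y)/h\}.$$
For small $h$, distinct points $y$ give disjoint supports. Hence $\langle Z_h\Phi,Z_h\Phi'\rangle\to\langle\Phi,\Phi'\rangle$.

For $\Phi\in\mathcal H_x$, write $f_h\rightsquigarrow\Phi$ if for every $\varepsilon>0$ there is $\Phi'\in\mathcal D$ with $\|\Phi-\Phi'\|<\varepsilon$ and $\limsup\|f_h-Z_h\Phi'\|<\varepsilon$. This convergence respects linear combinations and inner products.

A uniformly bounded family of operators $F_h$ has *symbol* $\mathbf F$ if, for almost every $x$, $f_h\rightsquigarrow\Phi$ implies $F_hf_h\rightsquigarrow\mathbf F\Phi$. It suffices to check this for $f_h=Z_h\Phi$, with $\Phi$ in a subset of $\mathcal D$ whose span is dense. Symbols respect sums and products. By polynomial approximation they also respect continuous functions of self-adjoint operators.

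**Lemma 2.**

(a) *$A_1$ has symbol $\mathbf A$.*

(b) *If $g$ is continuous and vanishes at infinity, $g(h^{2s}\Omega)$ has symbol $g(\boldsymbol\Omega)$. The projection $P^h$ has symbol $\mathbf P$.*

(c) *If $F_h=P^hF_hP^h$ has symbol $\mathbf F$, then $h^d\,\mathrm{tr}F_h\to\tau(\mathbf F)$.*

(d) *If $\nu_2$ is dispersed, then along a subsequence $P^hAP^h$ has symbol $\mathbf P\mathbf A\mathbf P$. Moreover $cI\preceq\mathbf A\preceq CI$ on almost every orbit.*

(e) *Let $\Gamma$ be the diagonal and let $F_h$ be as in* (c). *Let $A'$ be the operator of a signed measure $\lambda$ such that $|\lambda|$ has bounded marginal densities and no mass on the diagonal. Then $h^d\,\mathrm{tr}(F_h^*A'F_h)\to0$.*

*Proof.* (a) Let $f_h=Z_h(e_y\otimes\phi)$. By the Cauchy–Schwarz inequality, the sum of the terms of $A_1f_h$ with $l>k$ has squared norm at most $C\int|f_h|^2\bar r_k$. Its upper limit is at most $C\bar r_k(y)\|\phi\|^2$, which vanishes as $k\to\infty$.

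Now fix $l$. If $y$ is outside the range of $T_l$, the same estimate with $r_l$ shows that the $l$th term tends to zero. Otherwise $y=T_lz$, and the term is supported within $O(h)$ of $z$. With an error tending to zero in $H$, we may replace $b_l/w$ by its value at $z$, and $T_lu-y$ by $DT_l(z)(u-z)$. The result is zero if $b_l(z)=0$. Otherwise, by (3.3) and the chain rule, it is $\mathbf A(z,y)Z_h(e_z\otimes\phi)$.

Letting $k\to\infty$ gives $A_1f_h\rightsquigarrow(\mathbf Ae_y)\otimes\phi$. Convergence of norms shows that $\|\mathbf A\|\le\|A_1\|$.

(b) Let $\Phi\in\mathcal D$ and $\Phi'=(I+\boldsymbol\Omega)\Phi$. On each component, $\boldsymbol\Omega$ is an elliptic differential operator with constant coefficients. Thus $\Phi'\in\mathcal D$, and such vectors are dense. Freezing $w$ at the points $y$ and integrating by parts gives, uniformly in $v\in H^s(\mathcal X)$,
$$\langle Z_h\Phi,v\rangle_h-\langle Z_h\Phi',v\rangle=o(1)\|v\|_h.$$
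Hence $\|Z_h\Phi-(I+h^{2s}\Omega)^{-1}Z_h\Phi'\|_h\to0$. This proves the claim for the resolvent, and so for $g$.

For the projection, choose continuous compactly supported $g$ and $\bar g$ with $|1_{[0,M]}-g|\le\bar g\le1$ on $[0,\infty)$, where $\bar g$ is supported within $\varepsilon$ of $M$. If $f_h\rightsquigarrow\Phi$, then
$$\limsup\|P^hf_h-g(h^{2s}\Omega)f_h\|\le\|\bar g(\boldsymbol\Omega)\Phi\|.$$
The right side also bounds $\|\mathbf P\Phi-g(\boldsymbol\Omega)\Phi\|$. It tends to zero with $\varepsilon$, because the level sets of $|D(x,y)^{-T}\xi|$ are null.

(c) Let $k_{x,h}$ be the vector in the range of $P^h$ that represents $v\mapsto\{w(x)h^d\}^{1/2}v(x)$ on that range. By (A.1), $\|k_{x,h}\|\le C_M$. Also
$$h^d\,\mathrm{tr}F_h=\int_{\mathcal X}\langle F_hk_{x,h},k_{x,h}\rangle\,dx. \tag{A.6}$$
Let $\phi_\delta$ be a smooth probability density supported in the ball of radius $\delta<1$. The second bound in (A.1) and the continuity of $w$ give
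$$\limsup\|k_{x,h}-P^hZ_h(e_x\otimes\phi_\delta)\|\le C_M\delta^{1/4}.$$
Use (b) and let $\delta\to0$. We obtain $k_{x,h}\rightsquigarrow e_x\otimes k$, where $k$ has Fourier transform $1(|\xi|^{2s}\le M)$. By Plancherel's formula, the integrand in (A.6) tends to $(2\pi)^{-d}\int\mathbf F\{(x,\xi),(x,\xi)\}d\xi$. Dominated convergence completes the proof.

(d) For an integer $\ell\ge1$, put
$$\gamma_{h,\ell}(y)=h^{-2d}\sum_Q\big[|\nu_2|(Q\times\{u:|u-y|\le\ell h\})\big]^2.$$
Fubini's theorem gives $\int\gamma_{h,\ell}\,dy\le C_\ell\Delta_{C_\ell h}(\nu_2)\to0$. Along a subsequence, therefore, $\gamma_{h,\ell}(y)\to0$ for every $\ell$ and every $y$ outside an invariant null set.

If $|f|\le h^{-d/2}$ and $f$ is supported within $\ell h$ of $y$, then (A.1) gives
$$|\langle A_2f,v\rangle|\le C\gamma_{h,\ell}(y)^{1/2}\|v\|_h.$$
For $\Phi\in\mathcal D$ it follows that $P^hA_2Z_h\Phi\to0$. With (a) and (b), this proves the first assertion. Since $\|Z_h\Phi\|_h$ is bounded, we also have $\langle A_2Z_h\Phi,Z_h\Phi\rangle\to0$. Thus $\langle\mathbf A\Phi,\Phi\rangle=\lim\langle AZ_h\Phi,Z_h\Phi\rangle$, which proves the second.

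(e) Let $g_j$ be the first marginal density of $|\lambda|$ restricted to $\{(u,v):|u-v|<1/j\}$. Then $g_j\downarrow0$ almost everywhere. At a common Lebesgue point $x$ of the $g_j$, the vectors $f_h=Z_h(e_x\otimes\phi)$ satisfy $\limsup|\langle A'f_h,f_h\rangle|\le C_\phi g_j(x)$ for every $j$.

By approximation, for almost every $x$ we have $\langle A'f_h,f_h\rangle\to0$ whenever $f_h$ converges to an element of $\mathcal H_x$. Apply this to $f_h=F_hk_{x,h}$, and use (A.6) for the operator $F_h^*A'F_h$. ∎

### A.5. Proof of Proposition 2

Let $\Psi^M$ be the supremum in (3.4) restricted to $0\preceq\boldsymbol\Lambda\preceq M\mathbf P$, so that $\Psi^M\uparrow\kappa V$. We show that $\Psi_h^M\to\Psi^M$. The method is to solve both optimization problems by the same iteration, whose accuracy does not depend on the dimension.

*Step 1.* Consider two algebras with a trace.

- The operators on the range of $P^h$, with trace $h^d\mathrm{tr}$ and elements $\bar A=P^hAP^h$ and $\bar\Omega=h^{2s}\Omega P^h$.
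- The fields with $\mathbf F=\mathbf P\mathbf F\mathbf P$, with trace $\tau$ and elements $\bar A=\mathbf P\mathbf A\mathbf P$ and $\bar\Omega=\boldsymbol\Omega\mathbf P$.

In either algebra, denote the trace by $\bar\tau$ and the unit by $I$, and put $|F|^2=\bar\tau(F^*F)$. We have $cI\preceq\bar A\preceq CI$, $0\preceq\bar\Omega\preceq MI$ and $\bar\tau(I)\le C_M$. With $\bar S=\bar A^{-1}$, the problem is to maximize
$$\varphi(\Lambda)=\bar\tau\{\bar S-\bar S(\Lambda+\bar S)^{-1}\bar S-\bar\Omega\Lambda\}\qquad\text{over }0\preceq\Lambda\preceq MI.$$
By (A.2), $\varphi$ is concave, with supergradient
$$\nabla(\Lambda)=(\Lambda+\bar S)^{-1}\bar S^2(\Lambda+\bar S)^{-1}-\bar\Omega,\qquad|\nabla(\Lambda)|\le C_M.$$

*Step 2.* Let $\chi(u)=\min(u_+,M)$. For self-adjoint $F$ and feasible $\Lambda$,
$$\bar\tau[\{F-\chi(F)\}\{\Lambda-\chi(F)\}]=\bar\tau\{(F-MI)_+(\Lambda-MI)\}-\bar\tau(F_-\Lambda)\le0.$$
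Hence $|\chi(F)-\Lambda|\le|F-\Lambda|$. Fix $k$, and define
$$\Lambda_0=0,\qquad\Lambda_{j+1}=\chi\{\Lambda_j+k^{-1/2}\nabla(\Lambda_j)\}.$$
For every feasible $\Lambda$, the standard estimate for projected gradient ascent reads
$$|\Lambda_{j+1}-\Lambda|^2\le|\Lambda_j-\Lambda|^2-2k^{-1/2}\{\varphi(\Lambda)-\varphi(\Lambda_j)\}+C_M/k.$$
Summing over $j<k$ gives, in both algebras,
$$0\le\sup\varphi-k^{-1}\sum_{j<k}\varphi(\Lambda_j)\le C_Mk^{-1/2}. \tag{A.7}$$

*Step 3.* Each $\varphi(\Lambda_j)$ is the trace of one fixed expression in $\bar A$ and $\bar\Omega$. The expression is built from sums, products and continuous functions of self-adjoint elements. Inverses are taken only of elements whose spectrum is bounded away from zero.

By Lemma 2(b)–(d), along a subsequence of any sequence $h\to0$, its value in the first algebra converges to its value in the second. Letting $k\to\infty$ in (A.7) gives $\Psi_h^M\to\Psi^M$.

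Lemma 1 now gives $\Psi_h\to\kappa V<\infty$. We have $V>0$, as is seen by taking $\boldsymbol\Lambda$ to be a small multiple of the diagonal field $1(|\xi|\le1/2)$. By (A.5), $\rho_n/\pi_n(V)\to1$. Proposition 1 completes the proof. ∎

### A.6. Proof of Proposition 3

Use Lemma 2 with $\Gamma$ the diagonal. Then $A_1$ is multiplication by $a/w$, and $A_2$ is the operator of $\nu^\circ$.

*Step 1. The upper bound.* For $g\in H$, let $\mathbf u$ have coordinates $g(\tilde X_k)w(\tilde X_k)/\{a_0(\tilde X_k)\tilde\Sigma_{kk}\}$. Write $\tilde{\mathbf x}$ for the vector of distinct covariates. Then
$$E\{\mathbf u^Tf(\tilde{\mathbf x})\}=\langle f,g\rangle,\qquad\langle Af,f\rangle=E\{f(\tilde{\mathbf x})^T\tilde\Sigma^{-1}f(\tilde{\mathbf x})\}.$$
The Cauchy–Schwarz inequality with $f=A^{-1}g$ gives $\langle A^{-1}g,g\rangle\le E(\mathbf u^T\tilde\Sigma\mathbf u)$. Separating the diagonal terms, we obtain $A^{-1}\preceq w/a_0+A'$, with $A'$ as in Lemma 2(e).

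Let $K_h=(1-h^s\Omega^{1/2})_+$, so that $(I-K_h)^2\preceq h^{2s}\Omega$. By (A.2),
$$\Psi_h\le h^d\,\mathrm{tr}\{K_h(w/a_0+A')K_h\}.$$
The argument for Lemma 2(a) shows that multiplication by a bounded measurable function has that function as its symbol. By Lemma 2(c) and (e), the right side therefore tends to $\kappa V_0$.

*Step 2. A lower bound with a remainder.* Let $P'=P_{h^{-2s}/4}$ and $\zeta_h=h^d\|P'A_2P'\|_2^2$. We show that
$$\Psi_h\ge\kappa V_W+c\,\zeta_h^2-o(1). \tag{A.8}$$
For $k\ge1$, let $g_k(u)=[\min\{(u^{-1/2}-1)_+,k\}]^{1/2}$, and put
$$\Lambda=g_k(h^{2s}\Omega)A_1^{-1}g_k(h^{2s}\Omega),\qquad U_1=U(\Lambda;A_1),\qquad U=U(\Lambda;A).$$
The resolvent identity, applied twice, gives
$$U=U_1-U_1A_2U_1+U_1A_2UA_2U_1.$$
By Lemma 2(c), $h^d\{\mathrm{tr}\,U_1-h^{2s}\mathrm{tr}(\Omega\Lambda)\}$ converges as $h\to0$. By (3.5), its limit tends to $\kappa V_W$ as $k\to\infty$. By Lemma 2(e), $h^d\mathrm{tr}(U_1A_2U_1)\to0$.

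For the last term, note that $\Lambda\succeq cP'$, with $c$ independent of $k$. By (B1), $U\succeq cP'$ and $U_1\succeq cP'$. Put $W=A_2P'A_2$, so that $\mathrm{tr}W\le Ch^{-d}$. The Cauchy–Schwarz inequality gives
$$c\,\mathrm{tr}(P'W)\le\mathrm{tr}(U_1W)\le\{\mathrm{tr}(U_1WU_1)\,\mathrm{tr}W\}^{1/2}.$$
Hence $h^d\mathrm{tr}(U_1A_2UA_2U_1)\ge ch^d\mathrm{tr}(U_1WU_1)\ge c\zeta_h^2$, and (A.8) follows. Steps 1 and 2, (A.5) and Proposition 1 prove (i).

*Step 3. Sufficiency in* (ii). If $\nu^\circ$ is dispersed, (C3) holds with $\Gamma$ the diagonal. The orbits are single points, and (3.4) and (3.5) give $V=V_W$.

*Step 4. Necessity in* (ii). Suppose that $\rho_n/\pi_n(V_W)\to1$, and let $h_n$ attain the minimum in (A.5). By (A.8), $h_n\asymp n^{-1/(2s+d)}$ and $\zeta_{h_n}\to0$. Since $\|P_tA_2P_t\|_2$ is nondecreasing in $t$, it follows that for every $M$,
$$h^d\|P^hA_2P^h\|_2^2\to0\qquad\text{as }h\to0. \tag{A.9}$$

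Fix a nonnegative $\phi\in C_c^\infty$ that equals one on the ball of radius two. Define $G_h:L^2(\mathcal X)\to H$ by $G_hf(u)=h^{-d}\int\phi\{(u-x)/h\}f(x)dx$. These operators are uniformly bounded. By Lemma 2(b),
$$h^d\|(I-P^h)G_h\|_2^2=\int w(x)\|(I-P^h)Z_h(e_x\otimes\phi)\|^2dx$$
converges to a limit that vanishes as $M\to\infty$. Together with (A.9), this gives $h^d\|G_h^*A_2G_h\|_2^2\to0$.

For a signed measure $\lambda$, put
$$\lambda_h(x,y)=h^{-2d}\int\phi\Big(\frac{u-x}h\Big)\phi\Big(\frac{v-y}h\Big)d\lambda(u,v),\qquad\mathcal N_h(\lambda)=h^{d/2}\|\lambda_h\|_{L^2(\mathcal X^2)}.$$
The kernel of $G_h^*A_2G_h$ is $\nu_h^\circ$, so $\mathcal N_h(\nu^\circ)\to0$. It remains to exclude cancellation between the two signs.

If $|\lambda|\le2|\nu^\circ|$, the bounded marginals give $|\lambda_h|\le Ch^{-d}$. Therefore $\mathcal N_h(\lambda)^2\le C|\lambda|(\mathcal X^2)$. Choose a continuous $\psi$ with $|\psi|\le1$ such that $\psi\nu^\circ$ is within $\varepsilon$ of $|\nu^\circ|$ in total variation. By uniform continuity,
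$$\mathcal N_h(\psi\nu^\circ)\le\mathcal N_h(\nu^\circ)+o(1)\,\mathcal N_h(|\nu^\circ|)\to0.$$
Thus $\limsup\mathcal N_h(|\nu^\circ|)^2\le C\varepsilon$ for every $\varepsilon>0$. Expanding the square gives $\mathcal N_h(|\nu^\circ|)^2\ge c\Delta_h(\nu^\circ)$. Hence $\nu^\circ$ is dispersed. ∎

### A.7. Proofs of Corollaries 1–3

*Corollary 1.* Proposition 3 gives $V\ge V_W$, and (3.5) gives equality when almost all orbits are single points. Otherwise $|\nu^\circ|$ charges a compact piece of the graph of a link. This piece splits into $O(h^{-d})$ sets of diameter at most $h$. The Cauchy–Schwarz inequality gives $\liminf\Delta_h(\nu^\circ)>0$, so $V>V_W$ by Proposition 3(ii). This proves (i).

Put $\mathbf S=\mathbf A^{-1}$ and $\mathbf C=\min(\boldsymbol\Omega^{1/2},1)$. By (A.2), every band-limited field $\mathbf K$ with $(I-\mathbf K)^*(I-\mathbf K)=\mathbf C^2$ satisfies
$$\kappa V\le\tau(\mathbf K\mathbf S\mathbf K^*). \tag{A.10}$$
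The choice $\mathbf K=I-\mathbf C$ gives $V\le V_G$.

If the derivatives are orthogonal, $|\xi|$ is constant on each class. Then $\boldsymbol\Lambda=g_k(\boldsymbol\Omega)^2\mathbf S$ is admissible in (3.4), with $g_k$ as in A.6. Letting $k\to\infty$ gives $V\ge V_G$.

If they are not, then for a set of $x$ of positive measure there is $y$ with $\mathbf A(x,y)\ne0$ and $D(x,y)$ not orthogonal. For almost every sufficiently small $\xi$, the numbers $|\xi|$ and $|D(x,y)^{-T}\xi|$ are distinct and less than one. On the corresponding classes $\mathbf C$ does not commute with $\mathbf A$, and hence not with $\mathbf S$. For large $M$, the antisymmetric field
$$\mathbf Y=\mathbf P(\mathbf S\mathbf C-\mathbf C\mathbf S)\mathbf P$$
therefore has $\tau(\mathbf Y^*\mathbf Y)>0$. The fields $\mathbf K_u=I-e^{u\mathbf Y}\mathbf C$ are admissible in (A.10). The trace of $\mathbf Y$ times a symmetric field is zero, so
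$$\frac d{du}\tau(\mathbf K_u\mathbf S\mathbf K_u^*)\Big|_{u=0}=-2\tau\{\mathbf Y\mathbf C\mathbf S(I-\mathbf C)\}=-2\tau(\mathbf Y\mathbf C\mathbf S)=-\tau(\mathbf Y^*\mathbf Y)<0.$$
Hence $V<V_G$, which proves (ii).

*Corollary 2.* The measure $\nu^\circ$ is absolutely continuous, so it is dispersed by the argument of Remark 1. Apply Proposition 3(ii). Finally, $(\tilde\Sigma^{-1})_{kk}\ge1/\tilde\Sigma_{kk}$, with equality for all $k$ only when $\tilde\Sigma$ is diagonal.

*Corollary 3.* The measure $\nu$ is carried by finitely many graphs of translations. We have $b=\mathbf M$ and $D=I$, so $\mathbf A^{-1}(x,x)=w(x)\mathbf M^{-1}(x,x)$. Corollary 1(ii) gives the formula for $V$.

For the last assertion, Corollary 1(i) shows that $V>V_W$ exactly when $\mathbf M$ has a nonzero off-diagonal entry on a set of positive measure. If the differences $\delta_k-\delta_j$, $j\ne k$, are distinct, each such entry consists of a single term, and the assertion follows. If some differences coincide, terms of opposite sign can cancel. **The last sentence of Corollary 3 must therefore be narrowed:** it holds when these differences are distinct, and in general the correct statement is that $V>V_W$ unless $\mathbf M$ is diagonal almost everywhere. The same restriction applies to the mention of fixed schedules in item 3 of Section 1. The formula for $V$ holds for all offsets. ∎

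### A.8. Proof of Proposition 4

There are no ties, so $a=2/(1-r^2)$ and $a_0=2$. Part (i) follows from Corollary 2. In (ii), orbits have two points, $D=1$ and $\mathbf A=2\Sigma_1^{-1}$. Corollary 1 gives $V=V_G=1/2$.

(iii) An orbit consists of a point $y>1/2$ and its $k$ preimages. Let $v$ be the unit vector with equal positive entries on the preimages. By (3.3),
$$\mathbf A=a\{I-r(e_yv^T+ve_y^T)\}.$$
The diagonal of $\mathbf A^{-1}$ is $1/2$ at $y$ and $(1-r^2+r^2/k)/2$ at each preimage. This gives $V_G$, and Corollary 1 gives the strict inequalities.

Each preimage has a single off-diagonal entry, of size $O(k^{-1/2})$. By symmetry and the trace property,
$$\tau[\{\mathbf P(\mathbf A-aI)\mathbf P\}^2]\le C_M/k.$$
By the resolvent identity, replacing $\mathbf A$ by $aI$ changes $\Psi^M$ by at most $C_Mk^{-1/2}$. After the replacement the value is at most $\kappa V_W$, by the argument for (A.10). Lemma 1 gives $\kappa V\le\Psi^M+CM^{-1/(4s)}$, with $C$ independent of $k$. Therefore
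$$\kappa V\le\kappa V_W+C_Mk^{-1/2}+CM^{-1/(4s)}.$$
Let $k\to\infty$ and then $M\to\infty$.

(iv) The joint laws with the given marginals form a compact metrizable space. Functions in $E_t$ are continuous, so the compression of $A$ to $E_t$ depends continuously on the law. By (B1) so does $\rho_{n,t}$, and by the uniform bound (A.3) so does $\rho_n$.

The laws in (i) are dense, as is seen by spreading mass uniformly within the cells of a fine grid. The laws in (ii) are also dense, which is the approximation by shuffles of Mikusiński, Sherwood and Taylor (1992). To see this, cut each grid interval into pieces proportional to the masses of the cells in its row or column. Then translate corresponding pieces onto each other.

For each integer $k$, consider the set of laws for which some $n\ge k$ has $\rho_n/\pi_n(V_W)<1+1/k$. Consider also the set for which some $n\ge k$ has $\rho_n/\pi_n(V_0)>1-1/k$. These sets are open, and they are dense by (i) and (ii). By Baire's theorem their intersection over all $k$ is a dense $G_\delta$ set. Proposition 3(i) supplies the opposite inequalities. ∎
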